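# Simultaneous coupling of truncated multinormal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many random variables with given densities can be made to coincide with probability at most $R$, the integral of the minimum of the densities. We ask for a single coupling of the normal laws in $\mathbb R^d$, with a given covariance and all possible means, under which every finite subfamily coincides with probability at least $R^\alpha$. The Poisson coupling achieves $\alpha=\sqrt2$, and no smaller constant can be achieved in all dimensions. The same bound, with the untruncated $R$, holds after truncation to any convex set. If $R$ is instead computed from the laws truncated to a bounded box, every coupling needs $\alpha\ge\log d-1$, and for diagonal covariance $\alpha=\log d+10$ is achieved.

## 1. Introduction

Coupling from the past (Propp and Wilson (1996)) drives all the states of a Markov chain with the same randomness and succeeds when they merge. In a continuous space the merging has to be built into the update, as in Murdoch and Green (1998) and Wilson (2000). Fernández, Ferrari and Grynberg (2007) did this for the Gibbs sampler of a multinormal law truncated to a box. The laws to be coupled at an update are truncated normals with a common variance. Their mean ranges over a set which shrinks as the starting time recedes. Accordingly, those authors construct a coupling that is maximal for every set of a given decreasing sequence.

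We ask what happens when no sequence is given. *How close to maximal can one coupling be for all sets of means at the same time?* We allow any dimension, as is needed when a block of coordinates is updated.

Let $K\subset\mathbb R^d$ be a closed convex set with nonempty interior and $\Sigma$ a positive definite matrix. Write $f_\mu$ for the density of $\mathcal N(\mu,\Sigma)$ and $g_\mu$ for its truncation to $K$. For a finite nonempty $\Lambda\subset\mathbb R^d$ put
$$R_K(\Lambda)=\int_K\min_{\mu\in\Lambda}g_\mu(x)\,dx,\qquad R(\Lambda)=\int_{\mathbb R^d}\min_{\mu\in\Lambda}f_\mu(x)\,dx .$$
A *coupling* is a family $(X_\mu,\ \mu\in\mathbb R^d)$ on one probability space such that $X_\mu$ has density $g_\mu$. Let $C(\Lambda)$ be the event that the $X_\mu$, $\mu\in\Lambda$, are all equal. Always $\mathbb P(C(\Lambda))\le R_K(\Lambda)$. We say that the coupling has *exponent* $\alpha$ if
$$\mathbb P(C(\Lambda))\ge R_K(\Lambda)^\alpha\qquad\text{for every finite }\Lambda. \tag{1}$$
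Each subfamily then fails to merge at most $\alpha$ times as often as under the best coupling designed for it alone. Let $\alpha(K,\Sigma)$ be the infimum of the exponents of all couplings.

In dimension one $\alpha(K,\Sigma)=1$. Without truncation we prove that, for an absolute constant $c$,
$$\sqrt2-c\,d^{-1/4}\le\alpha(\mathbb R^d,\Sigma)\le\sqrt2 .$$
The upper bound is achieved by the Poisson coupling described in Section 2. Truncation never lowers the merging probabilities of this coupling, so $\mathbb P(C(\Lambda))\ge R(\Lambda)^{\sqrt2}$ for every $K$ and $\Sigma$.

Truncation also raises the benchmark $R_K$, and no coupling can keep up with it. For a product $\mathcal B$ of $d$ bounded intervals we prove that $\alpha(\mathcal B,\Sigma)\ge\log d-1$ for every $\Sigma$, and that
$$\alpha(\mathcal B,\Sigma)=\log d+O(1)\qquad\text{when }\Sigma\text{ is diagonal.}$$

The closest earlier results concern arbitrary families of laws. Kleinberg and Tardos (2002), Angel and Spinka (2019) and Li and Anantharam (2019) give couplings under which every pair fails to merge at most twice as often as necessary. For subfamilies of $k$ laws, Angel and Spinka obtain the factor $k$ and show that it cannot be improved in general. Our exponents do not depend on the number of laws. Phan, Flamich, Khisti and Asoodeh (2026) couple several Markov chains through a Poisson process, with the number of clusters as objective. The Poisson coupling itself is not new: see Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018).

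Section 2 describes this coupling and treats one dimension. Section 3 deals with untruncated laws, Section 4 with convex truncations and Section 5 with boxes. In Section 6 we compare the bounds with those of other couplings.

## 2. Coupling

With $\theta=\Sigma^{-1}\mu$, the densities form an exponential family:
$$g_\mu(x)=e^{\langle\theta,x\rangle-\psi(\theta)}g_0(x),\qquad x\in K. \tag{2}$$
Here $g_0$ is log-concave, $\psi$ is smooth and convex, and $\nabla\psi(\theta)=\mathbb EX_\mu$.

We use the Prékopa–Leindler inequality: if nonnegative measurable functions satisfy $h(\frac{x+y}2)^2\ge h_1(x)h_2(y)$ for all $x,y$, then $(\int h)^2\ge\int h_1\int h_2$. We also use its consequence, Prékopa's theorem, that marginals of log-concave functions are log-concave. See Brascamp and Lieb (1976) for both.

**The Poisson coupling.** Let $(Z_j,T_j)$ be the points of a Poisson process of unit intensity on $K\times(0,\infty)$. For each $\mu$ the numbers $T_j/g_\mu(Z_j)$ form a rate one Poisson process on $(0,\infty)$. Set $X_\mu=Z_j$ for the index $j$ giving the smallest of them.

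A point $(x,t)$ is selected by every $\mu\in\Lambda$ when no other point lies in the region $\{(y,s):s\le t\max_{\mu\in\Lambda}g_\mu(y)/g_\mu(x)\}$. This region has volume $tM(x)$, where
$$M(x)=\int_K\max_{\mu\in\Lambda}\frac{g_\mu(y)}{g_\mu(x)}\,dy .$$
By Mecke's formula, the common value has density $\int_0^\infty e^{-tM(x)}dt=1/M(x)$ on the event $C(\Lambda)$. For $\Lambda=\{\mu\}$ this says that $X_\mu$ has density $g_\mu$. In general it gives
$$P_K(\Lambda):=\mathbb P(C(\Lambda))=\int_K\frac{dx}{M(x)}\ \ge\ \frac{R_K(\Lambda)}{W_K(\Lambda)},\qquad W_K(\Lambda):=\int_K\max_{\mu\in\Lambda}g_\mu . \tag{3}$$
These facts are known; see Angel and Spinka (2019) for the discrete case. We omit the subscript when $K=\mathbb R^d$.

**One dimension.** Here nothing has to be lost. The construction below uses points under the graph of the density, as does the layered coupler of Wilson (2000).

**Proposition 1.** *If $d=1$, there is a coupling with exponent $1$.*

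**Proof.** Take $\mu_1<\dots<\mu_n$ and let $S_i$ be the region under the graph of $g_{\mu_i}$. By (2), $g_\mu(x)$ is log-concave in $\mu$. Hence $S_i\cap S_k\subset S_j$ for $i<j<k$.

Choose $V_1$ uniformly in $S_1$. Put $V_{i+1}=V_i$ if $V_i\in S_{i+1}$, and otherwise choose $V_{i+1}$ uniformly in $S_{i+1}\setminus S_i$. Then $V_i$ is uniform in $S_i$, so its abscissa has density $g_{\mu_i}$. If $V_i\in S_k$ with $k>i$, then $V_i=\dots=V_k$. This event has probability $|S_i\cap S_k|$, so every subset of $\{\mu_1,\dots,\mu_n\}$ is maximally coupled.

The laws on $[-\infty,\infty]^{\mathbb R}$ with the prescribed marginals form a weakly compact set. Each condition $\mathbb P(C(\Lambda))\ge R_K(\Lambda)$ defines a closed subset. Any finitely many of these conditions can be met, hence all can. ∎

## 3. Normal distributions

In this section $K=\mathbb R^d$. After a linear change of variables we may assume $\Sigma=I$.

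**Theorem 2.** *The Poisson coupling satisfies, for every finite $\Lambda\subset\mathbb R^d$,*
$$P(\Lambda)\ \ge\ R(\Lambda/\sqrt2)^2\ \ge\ R(\Lambda)^{\sqrt2}.$$

The proof rests on the functional Santaló inequality of Ball (1986); see also Artstein-Avidan, Klartag and Milman (2004). Let $V$ be even and convex with $0<\int e^{-V}<\infty$, and let $V^*(w)=\sup_z(\langle w,z\rangle-V(z))$. Then
$$\int e^{-V}\int e^{-V^*}\le(2\pi)^d. \tag{4}$$
That (4) sharpens Gaussian inequalities in the presence of symmetry is known from the latter paper and from Lehec (2008). Our set $\Lambda$ has no symmetry, so we produce it by using two copies of $\Lambda$.

**Proof.** Fix $x$. The substitution $y=x+w$ gives
$$M(x)=\int e^{-U(w)}dw,\qquad U(w)=\tfrac12|w|^2-\max_{\mu\in\Lambda}\langle w,\mu-x\rangle .$$
Let $\rho(u)=\max_{\mu\in\Lambda}|u-\mu|$ and consider the even convex function
$$V(z)=\tfrac14\rho(x-z)^2+\tfrac14\rho(x+z)^2 .$$
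For each $\mu$ we have $\frac12|z+\mu-x|^2\ge\langle w,z+\mu-x\rangle-\frac12|w|^2$. Maximizing over $\mu$ gives the first of the following inequalities, and replacing $(z,w)$ by $(-z,w')$ gives the second:
$$\tfrac12\rho(x-z)^2\ge\langle w,z\rangle-U(w),\qquad \tfrac12\rho(x+z)^2\ge-\langle w',z\rangle-U(w').$$
Averaging the two and taking the supremum over $z$,
$$V^*\Big(\frac{w-w'}2\Big)\le\frac{U(w)+U(w')}2\qquad\text{for all }w,w'.$$
The Prékopa–Leindler inequality, applied to $e^{-U}$ and its reflection, yields $\int e^{-V^*}\ge M(x)$. By (4),
$$\frac1{M(x)}\ge(2\pi)^{-d}\int e^{-\rho(x-z)^2/4}\,e^{-\rho(x+z)^2/4}\,dz .$$
Now integrate in $x$. The map $(x,z)\mapsto(x-z,x+z)$ has Jacobian $2^d$, so
$$P(\Lambda)\ge\Big((4\pi)^{-d/2}\int e^{-\rho(u)^2/4}du\Big)^2=R(\Lambda/\sqrt2)^2 .$$

Finally, $\min_{\mu\in\Lambda}f_0(x-t\mu)$ is log-concave in $(x,t)$. By Prékopa's theorem $R(t\Lambda)$ is log-concave in $t$, and it equals $1$ at $t=0$. Thus $R(t\Lambda)\ge R(\Lambda)^t$ for $0\le t\le1$. Take $t=1/\sqrt2$. ∎

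The next theorem shows that the constant is optimal among all couplings. Its proof adapts the overlapping-balls argument used by Blichfeldt (1929) for sphere packings.

**Theorem 3.** *There is an absolute constant $c$ such that $\alpha(\mathbb R^d,\Sigma)\ge\sqrt2-c\,d^{-1/4}$.*

**Proof.** Consider a coupling with exponent $\alpha\le\sqrt2$, and let $G$ be a standard normal vector. For $\mu\in\mathbb Q^d$ let $\Lambda_\mu$ be the set of rational points in the open unit ball around $\mu$. Every finite $\Lambda\subset\Lambda_\mu$ satisfies
$$R(\Lambda)\ge\mathbb Ee^{-|G|-1/2}\ge e^{-\sqrt d-1/2}.$$
Hence $\mathbb P(C(\Lambda_\mu))\ge p:=e^{-\alpha(\sqrt d+1/2)}$.

Put $r=\sqrt d+3d^{1/4}$. By Gaussian concentration, $\mathbb P(|G|>r)\le e^{-9\sqrt d/2}\le p/2$. Call $\mu$ *good* if $C(\Lambda_\mu)$ occurs and $|X_\mu-\mu|\le r$. Each $\mu$ is good with probability at least $p/2$. Two good points with different values of $X$ are at distance at least $2$, since otherwise their balls would share a rational point.

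Take a rational $\eta>0$ with $\delta:=\eta\sqrt d/2<1$. Let $A_x$ be the union of the cubes of side $\eta$ centered at the good points $\mu\in\eta\mathbb Z^d\cap[0,N)^d$ with $X_\mu=x$. Finitely many $A_x$ are nonempty, they are at mutual distance at least $2(1-\delta)$, and
$$\mathbb E\sum_x|A_x|\ge pN^d/2 .$$

Let $A_x'$ be the open neighborhood of $A_x$ of radius $s=\sqrt2(1-\delta)$. Since $A_x$ lies in a ball of radius $r+\delta$, the Brunn–Minkowski inequality gives
$$|A'_x|\ge\Big(1+\frac s{r+\delta}\Big)^d|A_x| .$$
Suppose $y$ is at distance less than $s$ from $a\in A_x$ and from $a'\in A_{x'}$, with $x\ne x'$. Then
$$2\langle a-y,a'-y\rangle<2s^2-4(1-\delta)^2=0 .$$
At most $d+1$ vectors of $\mathbb R^d$ have pairwise negative inner products. So no point lies in more than $d+1$ of the sets $A_x'$, and $\sum_x|A'_x|\le(d+1)(N+6)^d$.

Take expectations, let $N\to\infty$ and then $\eta\to0$. We obtain $p\,(1+\sqrt2/r)^d\le2(d+1)$, that is,
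$$\alpha\big(\sqrt d+\tfrac12\big)\ge d\log(1+\sqrt2/r)-\log(2d+2)=\sqrt{2d}-O(d^{1/4}).\qquad∎$$

## 4. Truncation to a convex set

**Theorem 4.** *For every $K$, $\Sigma$ and finite $\Lambda$, we have $R_K(\Lambda)\ge R(\Lambda)$ and*
$$P_K(\Lambda)\ge P(\Lambda)\ge R(\Lambda)^{\sqrt2}.$$

Linear maps preserve convexity, so again we take $\Sigma=I$. Write $\Lambda=\{\mu_1,\dots,\mu_n\}$, $f_i=f_{\mu_i}$ and $g_i=g_{\mu_i}$. Call a function $\Psi:(0,\infty)^n\to\mathbb R$ *admissible* if it is continuous, homogeneous of degree one, bounded in absolute value by a multiple of $\sum_i\ell_i$, and supermodular:
$$\Psi(\ell\vee\ell')+\Psi(\ell\wedge\ell')\ge\Psi(\ell)+\Psi(\ell').$$

**Lemma 5.** *If $\Psi$ is admissible, then $\int_K\Psi(g_1,\dots,g_n)\ge\int_{\mathbb R^d}\Psi(f_1,\dots,f_n)$.*

For two laws, a comparison of this kind is due to Gopi, Lee and Liu (2022). Our proof runs an interpolation of Slepian type along the stochastic localization of Eldan (2013).

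**Proof.** Let $X$ have density $g_0$, let $B$ be an independent Brownian motion, and put $Y_t=tX+B_t$. Given $(Y_u,\,u\le t)$, the vector $X$ has density proportional to $e^{\langle Y_t,x\rangle-t|x|^2/2}g_0(x)$. Define
$$\psi_t(y)=\log\int_Ke^{\langle y,x\rangle-t|x|^2/2}g_0(x)\,dx .$$
The conditional expectation of $g_i(X)/g_0(X)$ is then
$$L_i(t)=\exp\big(\psi_t(Y_t+\mu_i)-\psi_t(Y_t)-\psi_0(\mu_i)\big).$$
This is a uniformly integrable martingale starting at $1$. It converges to $g_i(X)/g_0(X)$, because $Y_t/t\to X$. By Itô's formula,
$$d\langle L_i,L_j\rangle=L_iL_j\langle b_i,b_j\rangle\,dt,\qquad b_i=\nabla\psi_t(Y_t+\mu_i)-\nabla\psi_t(Y_t).$$
Truncation to a convex set does not increase the covariance matrix of a normal law (Brascamp and Lieb (1976)). Hence $0\preceq\nabla^2\psi_t\preceq I/(1+t)$, and
$$|b_i-b_j|\le|\mu_i-\mu_j|/(1+t). \tag{5}$$

Fix $\eta>0$ and let $G\in\mathbb R^d$ and $G'\in\mathbb R^n$ be independent standard normal vectors. Put
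$$V(s,\ell)=\mathbb E\,\Psi\Big(\big(\ell_i\,e^{\sqrt s\langle\mu_i,G\rangle-s|\mu_i|^2/2+\eta G'_i}\big)_{i\le n}\Big).$$
In the variables $\log\ell_i$ this is a convolution with a nondegenerate normal density. So $V$ is smooth, and
$$\partial_sV=\tfrac12\sum_{i,j}\langle\mu_i,\mu_j\rangle\,c_{ij},\qquad c_{ij}:=\ell_i\ell_j\,\partial_i\partial_jV .$$
The function $V(s,\cdot)$ is admissible. Supermodularity gives $c_{ij}\ge0$ for $i\ne j$, and homogeneity gives $\sum_jc_{ij}=0$. Therefore the drift of $V(\frac1{1+t},L(t))$ is
$$\frac12\sum_{i,j}c_{ij}\Big(\langle b_i,b_j\rangle-\frac{\langle\mu_i,\mu_j\rangle}{(1+t)^2}\Big)=\frac14\sum_{i\ne j}c_{ij}\Big(\frac{|\mu_i-\mu_j|^2}{(1+t)^2}-|b_i-b_j|^2\Big),$$
which is nonnegative by (5).

The process is dominated by a multiple of $\sum_iL_i(t)$, so it is a uniformly integrable submartingale. Thus $V(1,\mathbf 1)\le\mathbb EV(0,L(\infty))$. Let $\eta\to0$. By dominated convergence and homogeneity, the two sides tend to $\int\Psi(f_1,\dots,f_n)$ and $\int_K\Psi(g_1,\dots,g_n)$. ∎

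**Proof of Theorem 4.** The function $\min_i\ell_i$ is admissible, which gives $R_K\ge R$. For $a\in(0,\infty)^n$ the function $-\max_ia_i\ell_i$ is also admissible, so
$$\int_K\max_ia_ig_i\le w(a):=\int_{\mathbb R^d}\max_ia_if_i. \tag{6}$$

The function $w$ is increasing and satisfies $w(a\vee a')\le w(a)+w(a')-w(a\wedge a')$. Since $1/t$ is decreasing and convex, $1/w$ is supermodular. Inverting the coordinates exchanges $\vee$ and $\wedge$. Hence
$$\Psi(\ell)=1/w(1/\ell_1,\dots,1/\ell_n)$$
is supermodular. It is also continuous, homogeneous of degree one and at most $\min_i\ell_i$, so it is admissible.

Use (3), then (6) with $a_i=1/g_i(x)$, and then Lemma 5 once more:
$$P_K(\Lambda)\ge\int_K\Psi(g_1,\dots,g_n)\ge\int_{\mathbb R^d}\Psi(f_1,\dots,f_n)=P(\Lambda).$$
Theorem 2 completes the proof. ∎

**Two means.** For pairs there is also a dimension-free bound in terms of $R_K$ itself.

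**Proposition 6.** *For every $K$ and $\Sigma$, if $\Lambda$ has two points, then $P_K(\Lambda)\ge R_K(\Lambda)^{3/2}$.*

**Proof.** Put $r=R_K(\Lambda)$. By (2), $\lambda=\log(g_2/g_1)$ is affine and nonconstant. Hence $S(u)=\int_{\{\lambda>u\}}g_1$ is log-concave. If $\lambda(x)=u>0$, then
$$g_1(x)M(x)=1+\delta(u),\qquad\delta(u)=\int_0^\infty e^sS(u+s)\,ds .$$
We have $\delta(0)=1-r$. Log-concavity gives $S(u+s)S(0)\le S(u)S(s)$, so $\delta(u)\le(1-r)S(u)/S(0)$.

Under $g_1$ conditioned on $\lambda>0$, the variable $S(\lambda)/S(0)$ is uniform on $(0,1)$. Since $1/(1+\delta)\ge1-\delta$,
$$\int_{\{\lambda>0\}}\frac{dx}{M(x)}\ge\Big(1-\frac{1-r}2\Big)\int_{\{\lambda>0\}}\min(g_1,g_2).$$
The same holds on $\{\lambda<0\}$ by symmetry. Thus $P_K(\Lambda)\ge r(1+r)/2\ge r^{3/2}$. ∎

## 5. Truncation to a box

Let $\mathcal B$ be a product of $d$ bounded closed intervals of positive length. In this section we index the laws by the parameter $\theta$ of (2). In contrast with Proposition 6, sets of $d+1$ means force the exponent to grow.

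**Theorem 7.** *(a) For every $\Sigma$,*
$$\alpha(\mathcal B,\Sigma)\ge\tfrac12+\tfrac13+\dots+\tfrac1d\ge\log d-1 .$$
*(b) If $\Sigma$ is diagonal, the Poisson coupling has exponent $\log d+10$.*

The proof of (a) is a version of Minkowski's observation that disjoint translates of a set remain disjoint when the set is replaced by its reflection.

**Proof of (a).** Translate the box so that $\mathcal B=\prod_k[0,b_k]$, and consider a coupling with exponent $\alpha$. Fix $\theta$, and write $X=X_\theta$ and $m=\mathbb EX$. Partition $\mathcal B$ into Borel sets $D_1,\dots,D_d$ such that $x_k-m_k=\max_j(x_j-m_j)$ on $D_k$.

For $\varepsilon>0$ and $n\in\mathbb Z^d$ put $Y_n=X_{\theta+\varepsilon n}$, and let
$$C_n=\{Y_n=Y_{n+e_1}=\dots=Y_{n+e_d}\}.$$
On $C_{n+e_j}\cap C_{n+e_k}$ we have $Y_{n+e_j}=Y_{n+e_j+e_k}=Y_{n+e_k}$. Hence the $d$ events $C_{n+e_k}\cap\{Y_{n+e_k}\in D_k\}$ are disjoint, and
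$$\sum_k\mathbb P(Y_{n+e_k}\in D_k)-1\le\sum_k\mathbb P\big(C_{n+e_k}^c,\ Y_{n+e_k}\in D_k\big).$$
Sum over $n\in\{0,\dots,N-1\}^d$ and regroup the right side according to the value of $n+e_k$:
$$\sum_{n\in\{0,\dots,N-1\}^d}\Big(\sum_k\mathbb P(Y_{n+e_k}\in D_k)-1\Big)\le\sum_{n\in\{0,\dots,N\}^d}\mathbb P(C_n^c). \tag{7}$$

Let $\varepsilon\to0$ with $N$ fixed. Write $1=\sum_k\mathbb P(Y_n\in D_k)$ and differentiate (2). This shows that each term on the left of (7) equals $\varepsilon\,\mathbb E\max_k(X_k-m_k)+o(\varepsilon)$.

For the right side, $x_k\ge0$ implies $g_{\theta'+\varepsilon e_k}\ge e^{\psi(\theta')-\psi(\theta'+\varepsilon e_k)}g_{\theta'}$ for every $\theta'$. So the $d+1$ laws defining $C_n$ have $R_{\mathcal B}\ge1-\varepsilon\max_km_k+o(\varepsilon)$. By (1), $\mathbb P(C_n^c)\le\alpha\varepsilon\max_km_k+o(\varepsilon)$.

Divide (7) by $\varepsilon N^d$, let $\varepsilon\to0$ and then $N\to\infty$:
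$$\alpha\ge\frac{\mathbb E\max_k(X_k-m_k)}{\max_km_k}. \tag{8}$$

Now take $\theta=-t\mathbf 1$. The vector $tX$ has density proportional to $e^{-\sum_ky_k}g_0(y/t)$ on $t\mathcal B$, and $g_0$ is positive and continuous on $\mathcal B$. As $t\to\infty$, this vector converges in law, with all moments, to $d$ independent exponential variables of mean one. Their maximum has mean $1+\frac12+\dots+\frac1d$, so (8) gives the claim. ∎

**Independent coordinates.** In view of (3), part (b) requires a bound on $W_{\mathcal B}$ by a negative power of $R_{\mathcal B}$. We derive it from a one-dimensional statement, proved at the end of the section.

Consider the family (2) on a compact interval $B$. Put $m(\theta)=\mathbb EX_\theta$, and for an interval $I=[\theta_-,\theta_+]$ of parameters define
$$s(I)=\int_I\mathbb E\big(X_\theta-m(\theta)\big)_+\,d\theta .$$

**Proposition 8.** *(i) $\int_B\min(g_{\theta_-},g_{\theta_+})\le e^{-s(I)/2}$.*

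*(ii) Let $L\ge8$. Let $q,Q$ be positive continuous functions on $B$ such that $q/g_0$ is log-concave and*
$$Q(y)\,q(x)^L\le\max_{\theta\in I}g_\theta(y)\,g_\theta(x)^L\qquad\text{for all }x,y\in B. \tag{9}$$
*Then $(\int Q)(\int q)^L\le1+e^{2-L}s(I)$.*

The induction that follows is modeled on the tensorization of the convex property $(\tau)$ in Maurey (1991).

**Proof of Theorem 7(b).** Here $g_\theta(x)=\prod_kg^k_{\theta_k}(x_k)$. Let $\Lambda=\{\theta^1,\dots,\theta^n\}$. Let $I_k$ be the smallest interval containing the $k$th coordinates of these points, and let $s_k=s(I_k)$ be computed for the family $g^k$. Fix $L\ge8$. We claim that for all $a_1,\dots,a_n>0$,
$$\Big(\int\max_ia_i^{-L}g_{\theta^i}\Big)\Big(\int\min_ia_ig_{\theta^i}\Big)^L\le\Gamma_d:=\prod_{k=1}^d\big(1+e^{2-L}s_k\big). \tag{10}$$

With no coordinates, both sides equal $1$. For the induction step write $g_{\theta^i}(z,x)=h_i(z)\gamma_i(x)$, where $x$ is the last coordinate, and put
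$$Q(y)=\frac1{\Gamma_{d-1}}\int\max_ia_i^{-L}\gamma_i(y)h_i(z)\,dz,\qquad q(x)=\int\min_ia_i\gamma_i(x)h_i(z)\,dz .$$
The induction hypothesis with weights $a_i\gamma_i(x)$ gives $Q(y)q(x)^L\le\max_i\gamma_i(y)\gamma_i(x)^L$, so (9) holds with $I=I_d$. Each $h_i(z)\gamma_i(x)/g_0^d(x)$ is log-concave in $(z,x)$. By Prékopa's theorem, $q/g_0^d$ is log-concave. Proposition 8(ii) now gives (10).

Write $r=R_{\mathcal B}(\Lambda)$. Integrating out all coordinates but the $k$th and using Proposition 8(i), we get $r\le e^{-s_k/2}$. So (10) with $a_i=1$ yields
$$W_{\mathcal B}(\Lambda)\,r^L\le\exp\Big(e^{2-L}\sum_ks_k\Big)\le r^{-2de^{2-L}} .$$
For $L=\log d+8$ we have $2de^{2-L}<1$. By (3), $P_{\mathcal B}(\Lambda)\ge r^{L+2}$. ∎

**The one-dimensional estimates.** The logarithm in Theorem 7(b) comes from the following comparison of the two tails of a log-concave law.

**Lemma 9.** *Let $Z$ have mean zero and a log-concave density. For $L\ge8$ and $t\ge0$,*
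$$\mathbb E(Z-Lt)_+\le L\,\mathbb E(-Z-t)_++e^{2-L}\,\mathbb EZ_+ .$$

**Proof.** The function $u(y)=\mathbb E(Z-y)_+$ is log-concave by Prékopa's theorem. Scale $Z$ so that $u(0)=1$. Then $\mathbb E|Z|=2$, so the standard deviation $\sigma$ is at least $2$. A log-concave density is bounded by $1/\sigma$ (Lovász and Vempala (2007), Lemma 5.5), here by $1/2$.

Put $v=\mathbb E(-Z-t)_+\le1$ and $p=\mathbb P(Z<-t)$. The density bound gives $v\ge\int_0^{2p}(p-y/2)\,dy=p^2$. Also $u(-t)=t+v\ge1$, so $t/(t+v)\ge1-v$. Since $(\log u)'$ is nonincreasing,
$$\log u(Lt)\le Lt\,(\log u)'(-t)=-L\,\frac{t(1-p)}{t+v}\le-L(1-2\sqrt v).$$
There are three cases.

- If $v\le L^{-2}$, then $u(Lt)\le e^{2-L}$.
- If $L^{-2}<v<L^{-1}$, then $u(Lt)\le e^{2\sqrt L-L}\le1/L\le Lv$, because $L\ge8$.
- If $v\ge L^{-1}$, then $u(Lt)\le1\le Lv$. ∎

**Proof of Proposition 8.** (i) Let $\bar\theta$ split $I$ into two intervals with equal values of $s$, and put $x=m(\bar\theta)$. For $\theta\ge\bar\theta$ we have $x\le m=m(\theta)$, so
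$$\frac d{d\theta}\log\mathbb P(X_\theta\le x)=\mathbb E[X_\theta-m\mid X_\theta\le x]\le\mathbb E[X_\theta-m\mid X_\theta\le m]\le-\mathbb E(X_\theta-m)_+ .$$
Hence $\mathbb P(X_{\theta_+}\le x)\le e^{-s(I)/2}\,\mathbb P(X_{\bar\theta}\le x)$. In the same way, $\mathbb P(X_{\theta_-}>x)\le e^{-s(I)/2}\,\mathbb P(X_{\bar\theta}>x)$. The sum of the two left sides is at least $\int\min(g_{\theta_-},g_{\theta_+})$.

(ii) For $\theta\in I$ put $\varphi(\theta)=\max_{x\in B}\log(q(x)/g_\theta(x))$. For fixed $y$, the function $\log g_\theta(y)+L\log(g_\theta(x)/q(x))$ is continuous, concave in $\theta$ and convex in $x$. The minimax theorem and (9) give the first of the following inequalities. The second is the definition of $\varphi$.
$$Q(y)\le\max_{\theta\in I}e^{-L\varphi(\theta)}g_\theta(y),\qquad q(x)\le\min_{\theta\in I}e^{\varphi(\theta)}g_\theta(x). \tag{11}$$

By (2), $\varphi-\psi$ is a maximum of affine functions with bounded slopes. So $\varphi-\psi$ and $\varphi$ are convex and Lipschitz on $I$. Let $\theta_0$ minimize $\varphi$. Replacing $(q,Q)$ by $(aq,a^{-L}Q)$ for a suitable constant $a$, we may assume $\varphi(\theta_0)=0$, so that $\varphi\ge0$.

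Let $\pm$ denote the sign of $\theta-\theta_0$. Put $Z_\theta=\pm(X_\theta-m(\theta))$ and $t_\theta=\pm\varphi'(\theta)\ge0$. For almost every $\theta$, the derivatives in the direction away from $\theta_0$ are
$$\pm\partial_\theta\big(e^{-L\varphi}g_\theta(y)\big)=e^{-L\varphi}g_\theta(y)\,\big(\pm(y-m(\theta))-Lt_\theta\big),$$
$$\pm\partial_\theta\big(e^{\varphi}g_\theta(x)\big)=e^{\varphi}g_\theta(x)\,\big(\pm(x-m(\theta))+t_\theta\big).$$

The maximum in (11) is at most $g_{\theta_0}(y)$ plus the integral over $I$ of the positive part of the first derivative. The function $\theta\mapsto e^{\varphi(\theta)}g_\theta(x)$ is convex, because $\varphi-\psi$ is. So the minimum in (11) equals $g_{\theta_0}(x)$ minus the integral over $I$ of the negative part of the second derivative displayed. Integrating over $B$ and using $\varphi\ge0$,
$$\int Q\le1+\int_I\mathbb E(Z_\theta-Lt_\theta)_+\,d\theta,\qquad\int q\le1-\beta,\qquad\beta:=\int_I\mathbb E(-Z_\theta-t_\theta)_+\,d\theta .$$
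By Lemma 9, $\int Q\le1+L\beta+e^{2-L}s(I)$. Therefore
$$\Big(\int Q\Big)\Big(\int q\Big)^L\le\big(1+L\beta+e^{2-L}s(I)\big)e^{-L\beta}\le1+e^{2-L}s(I).\qquad∎$$

## 6. Comparisons with other couplings

**The rejection coupling.** The first construction of Angel and Spinka (2019) lets each law accept the earliest of a common stream of points that falls under its graph. For continuous laws its merging probability is exactly $R_K/W_K$. For two laws this is $R_K/(2-R_K)$, so nearby means force its exponent to be at least $2$.

Without truncation the exponent $2$ can be deduced from known inequalities. Put $w=\mathbb E\max_{\mu\in\Lambda}\langle\mu,G\rangle$, with $\Sigma=I$. Vitale (1996) gives $W(\Lambda)\le e^w$, and the log-concavity of $t\mapsto R(t\Lambda)$ gives $R(\Lambda)\le e^{-w}$. To go below $2$ one has to use the exact formula in (3), as in Theorem 2.

**Coordinate by coordinate.** When $K=\mathbb R^d$ and $\Sigma=I$, one may apply Proposition 1 independently in each coordinate. For the means $0$ and $\varepsilon\mathbf 1$, this coupling fails with probability asymptotic to $d\varepsilon/\sqrt{2\pi}$ as $\varepsilon\to0$. A maximal coupling fails with probability asymptotic to $\sqrt d\,\varepsilon/\sqrt{2\pi}$. So the product of optimal one-dimensional couplings has exponent at least $\sqrt d$.

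**Tilings.** The level sets of $\mu\mapsto X_\mu$ form a random partition of $\mathbb R^d$, and (1) asks that they rarely cut a small set. The constant $\sqrt2$ also occurs in a related deterministic problem. Novaga and Song (2026) prove that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume. Theorem 3 assumes neither convexity nor periodicity, and it concerns the probability that a whole ball lies in one cell.

## 7. Final remarks

In a Gibbs sampler for a truncated multinormal law on a box, the conditional law of a block of coordinates has a fixed covariance and a fixed truncation set. Only its mean depends on the other coordinates. Theorem 4 thus provides a single update rule, with an explicit merging probability for every finite set of current configurations. This is a statement about one update, and we make no claim about the running time of a sampler.

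The lower bound in Theorem 7 uses means far outside a corner of the box, where the coordinates are nearly exponential. Inequality (8) holds at every mean. It shows that the obstruction is the asymmetry between the two tails of the coordinates.

Two questions remain open. For fixed $d\ge2$ we do not know the exact value of $\alpha(\mathbb R^d,\Sigma)$. For a box with non-diagonal covariance, or a general convex set, we have bounded the merging probability by a power of $R_K$ only for pairs. Is $\alpha(K,\Sigma)=O(\log d)$ uniformly in $K$ and $\Sigma$?
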